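\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Exchange Monte Carlo in Singular Models: Exact Cost Exponents and an Optimal Sampler without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior distributions in spectral analysis and other hierarchical models are often both multimodal and singular.
Algebraic geometry gives power laws for the acceptance rates of samplers applied to them, and these laws are used to set step sizes.
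However, an acceptance rate does not determine how much computation an estimate requires.
In this study, we prove power laws for the computational cost itself.
We consider exchange Monte Carlo with a small population at each temperature and isotropic random-walk Metropolis updates.
For every real-analytic error function on a box, its free-energy variance and relaxation time are $N^{\nu}$ and $N^{\kappa}$ up to logarithmic factors, where $N$ is the sample size and $\nu,\kappa$ are rational numbers given by a shortest-path formula.
A version with no tuning parameters is optimal on every such model: no tuning of replica exchange, non-reversible parallel tempering, or sequential Monte Carlo with these updates gives a smaller variance exponent.
In contrast, keeping the acceptance rate constant can square the cost.
When $K$ peaks of known width and amplitudes bounded below are fitted to a single peak, the optimal exponent is $\min\{(K-1)/8,1/2\}$.
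\end{abstract}

\section{Introduction}
Bayesian model selection requires the free energy of each candidate model.
In spectral deconvolution, for example, the candidates differ in their number of peaks \cite{NSO}.
A candidate with too many peaks is singular: its best parameters form a set of positive dimension, near which the error function need not be quadratic.
The free energies are usually computed by tempering.
Nabika et al.\ \cite{SEMC} compared tempering methods by their free-energy error per evaluation of the error function, and asked how to obtain good performance without manual tuning.
Three lines of work bear on this question.

The first is singular learning theory \cite{Watanabe}.
It determines the asymptotic exchange rate between two temperatures \cite{NW} and gives power laws for the Metropolis acceptance rate \cite{NM}.
The sequential exchange Monte Carlo (SEMC) method of \cite{SEMC} uses the latter to keep its acceptance rates constant.
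These results allow singular models, but they describe a single transition and say nothing about convergence.

The second is the convergence theory of tempering.
General bounds are stated in terms of mixing within modes and the weights of the modes \cite{MZ,WSH}.
For a fixed error function with nondegenerate wells, polynomial upper bounds in the inverse temperature were obtained for sequential Monte Carlo \cite{HIS}, tempering chains \cite{Son}, and annealed importance sampling \cite{AIS}.
Singular wells have been treated for diffusions without tempering \cite{WZ}.
To our knowledge, the order of the cost of tempering in general singular models was not known, nor even whether it follows a power law.

The third concerns the step size.
Random step sizes spanning many scales are used in practice \cite{Brewer}, and randomization is known to improve robustness \cite{GLR}.
For a single chain on a smooth ridge, the best step size depends on the codimension of the ridge \cite{BRTP}.

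In this study, we determine the cost for every real-analytic error function, with no assumption on its modes, its singularities, or local mixing.
We run the exchange move of SEMC as a Markov chain on all temperatures.
We show that the cost of this chain obeys a power law with a rational exponent, and that a version without tuning matches the best tuning of the conventional methods.
The main new tool is a distance on the parameter space, built from a Lipschitz stratification of the error function, whose square measures the cost.

Section 2 fixes the setting.
Section 3 describes the sampler and states the theorems.
Section 4 computes exponents in examples, Section 5 discusses the results, and Section 6 concludes.
The appendices contain the proofs.

\section{Background}
\subsection{Bayesian Inference}
Let $\Theta\subset\R^d$ be a compact box, and let the prior density $p$ lie between two positive constants.
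Let the error function $E$ be real analytic on a neighborhood of $\Theta$ and nonconstant on $\Theta$, with $\min_\Theta E=0$.
For $n\ge0$, put
\[
Z(n)=\int_\Theta e^{-nE(x)}p(x)\,dx,\qquad \pi_n(x)=\frac{e^{-nE(x)}p(x)}{Z(n)}.
\]
The posterior is $\pi_N$ and the free energy is $F=-\log Z(N)$.
As in \cite{NW,NM}, $E$ is fixed and $N\to\infty$.

We write $A\asymp B$ if $A/B$ lies between positive constants.
We write $A\lesssim B$ if $A\le(\log N)^CB$ for large $N$, and $A\approx B$ if $A\lesssim B\lesssim A$.
Constants $C,c_0>0$ may change from line to line and depend only on $\Theta,p,E$ and the step-size rule of Section 3.3.
We write $\mu(f)$ for $\int f\,d\mu$.

There are a rational number $\lambda>0$, the real log canonical threshold, and an integer $m_0\ge1$ such that \cite{Watanabe}
\begin{equation}\label{eq:Z}
Z(n)\asymp n^{-\lambda}(\log 2n)^{m_0-1}\qquad(n\ge1).
\end{equation}

\subsection{Tempering Methods}
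A tempering method uses a ladder $0=n_1<\dots<n_L=N$ and the distributions $p_l=\pi_{n_l}$.
The inverse temperatures are $n_l/N$.
It estimates $F$ by substituting sample averages in
\begin{equation}\label{eq:F}
F=-\sum_{l<L}\log p_l\bigl(e^{-(n_{l+1}-n_l)E}\bigr).
\end{equation}
Replica exchange Monte Carlo (REMC) \cite{HN} keeps one state at each level.
It swaps a state $x$ at level $l$ and a state $y$ at level $l+1$ with probability
\begin{equation}\label{eq:swap}
\min\{1,g_l(x)/g_l(y)\},\qquad g_l=p_{l+1}/p_l.
\end{equation}
Non-reversible parallel tempering (NRPT) \cite{NRPT} alternates the even and odd swaps deterministically.
Sequential Monte Carlo samplers (SMCS) \cite{DDJ} resample a population at each level and then move it.
Waste-free SMC \cite{DC} also keeps the intermediate states of these moves.
As in \cite{SEMC}, resampling is multinomial.

At level 1, an update is a fresh draw from the prior.
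At the other levels, it is a Metropolis step whose proposed increment has the density $\varphi_\sigma$ of $\mathcal N(0,\sigma^2I_d)$.
The Dirichlet forms of these updates are $\Var_p(f)$ and
\[
\cE_{n,\sigma}(f)=\frac12\iint_{\Theta^2}(f(x)-f(y))^2\min\{\pi_n(x),\pi_n(y)\}\,\varphi_\sigma(x-y)\,dx\,dy .
\]
Both updates have nonnegative spectrum.
For the Metropolis step, this holds because $\min\{\pi_n(x),\pi_n(y)\}$ and $\varphi_\sigma(x-y)$ are positive semidefinite kernels.
Each update counts as one evaluation of $E$.

\section{Population Exchange Monte Carlo}
\subsection{Algorithm}
The state consists of $T$ replicas $x_l^1,\dots,x_l^T$ at each level $l$.
One step does the following.
\begin{enumerate}
\item With probability $1/4$, update one uniformly chosen replica.
\item With probability $1/4$, choose $l<L$ and one replica from each of the levels $l$ and $l+1$, all uniformly. Swap them with probability \eqref{eq:swap}.
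\item Otherwise, leave the state unchanged.
\end{enumerate}
The chain is reversible for $\Pi=\bigotimes_lp_l^{\otimes T}$.
We estimate $F$ from \eqref{eq:F}, averaging over replicas and time.
Let $\tau_N$ be the relaxation time, that is, the inverse spectral gap.
Let $V_N$ be the asymptotic variance of the estimate, so that $\sqrt t\,(\widehat F-F)$ converges to $\mathcal N(0,V_N)$ as the number of steps $t$ grows.

\subsection{Setting the Inverse Temperatures}
Following \cite{NW}, we use a geometric ladder:
\[
L=2+\lfloor\log_2N\rfloor,\qquad n_1=0,\qquad n_l=2^{l-L}N\ \ (2\le l\le L),\qquad T=L^4.
\]
These values do not depend on the model.
By \eqref{eq:Z}, $g_l\le Z(n_l)/Z(n_{l+1})\le C$ for every $l$.

\subsection{MCMC Kernel}
We compare two kinds of step-size rule.
\begin{itemize}
\item \emph{Rule $s$}, for a rational $s>0$, uses a step size $\sigma_l\asymp n_l^{-s}$ at level $l$. This is the form suggested by the acceptance-rate theory.
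\item \emph{Rule $*$} draws the step size uniformly from $\{1/n_2,\dots,1/n_L\}$ at every Metropolis step.
\end{itemize}
Under rule $*$, nothing remains to be tuned.

\subsection{Theoretical Results}
\begin{theorem}[Power laws]\label{thm:main}
For every model of Section 2.1 and each step-size rule, there are rational numbers $0\le\nu\le\kappa$ such that
\[
V_N\approx N^{\nu},\qquad \tau_N\approx N^{\kappa}.
\]
They are determined by formula \eqref{eq:formula} below.
\end{theorem}

We write $\nu_s,\kappa_s$ and $\nu_*,\kappa_*$ to indicate the rule.

\begin{theorem}[Optimality without tuning]\label{thm:opt}
We have $\nu_*\le\nu_s$ and $\kappa_*\le\kappa_s$ for all $s$.
Moreover, consider REMC, NRPT, SMCS, or waste-free SMC with any ladder, any step sizes, and any numbers of updates per level.
These choices may depend on $N$ and on the model.
Let $V_N'$ be the asymptotic variance of its free-energy estimate per update, as the number of sweeps or particles grows.
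Then, uniformly over all choices,
\[
V_N'\gtrsim N^{\nu_*}.
\]
\end{theorem}

\begin{theorem}[Range of the exponents]\label{thm:range}
If $E\ge0$ on a neighborhood of $\Theta$, as for a squared error, then $\kappa_*\le\kappa_{1/2}<1$.
The supremum of $\nu_*$ over such models of all dimensions is $1$.
\end{theorem}

Adding the temperatures one at a time, as SEMC does, removes the need for a stationary start.

\begin{corollary}\label{cor:finite}
Let $0<\varepsilon<1$.
With the sequential start of Appendix \ref{app:rest}, $(N^{\kappa}+N^{\nu}\varepsilon^{-2})(\log N)^C$ steps give $|\widehat F-F|\le\varepsilon$ with probability at least $0.9$, for all large $N$.
\end{corollary}

We now state the formula for the exponents.
Appendix \ref{app:dist} associates with $E$ nonempty compact subanalytic sets $Y_0\subset\dots\subset Y_{d-1}\subset\Theta$ with $\dim Y_j\le j$.
They do not depend on $N$ or on the rule.
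Let $\eta=N^{-\max\{1,s\}}$ under rule $s$ and $\eta=1/N$ under rule $*$.
Put
\[
\delta_j(x)=\eta+\dist(x,Y_{j-1}),\qquad h=h(x,y)=\eta+|x-y|,
\]
\begin{equation}\label{eq:rho}
\rho(x,y)=\prod_{j=1}^d\frac{\delta_j(x)\,\delta_j(y)\,h}{\delta_j(x)+\delta_j(y)+h}\asymp\prod_{j=1}^d\delta_j(x)\min\{\delta_j(y),h\}.
\end{equation}
The comparison holds because $\delta_j$ is 1-Lipschitz.
Define the conductance
\[
c(x,y)=\begin{cases}
\bigl(N^{-1}+E(x)+E(y)+|x-y|^{1/s}\bigr)^{-\lambda-sd}&\text{under rule }s,\\[2pt]
\bigl(N^{-1}+E(x)+E(y)\bigr)^{-\lambda}\bigl(N^{-1}+|x-y|\bigr)^{-d}&\text{under rule }*.
\end{cases}
\]
Give the jump from $x$ to $y$ the length $\ell(x,y)=(c(x,y)\rho(x,y))^{-1/2}$.
Let $D_N(x,y)$ be the infimum of the total length of finite sequences of jumps from $x$ to $y$.
Then, for any fixed $o\in\Theta\setminus Y_{d-1}$,
\begin{equation}\label{eq:formula}
V_N\approx1+\Bigl(\int D_N(x,o)\,\pi_N(x)\,dx\Bigr)^2,\qquad
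\tau_N\approx1+\int D_N(x,o)^2\,\pi_N(x)\,dx .
\end{equation}

\paragraph{Sketch of proof.}
By following one replica through the populations, we reduce $V_N$ and $\tau_N$ to inequalities for the form $\iint c(x,y)(f(x)-f(y))^2\,dx\,dy$ (Appendix \ref{app:red}).
Since $\iint1/\rho\lesssim1$, the function $D_N(\cdot,o)$ has polylogarithmic energy, which gives the lower bounds in \eqref{eq:formula}.
For the upper bounds, we construct a random deformation of $\Theta$ that nearly preserves $E$ and distances, and spreads each pair $(x,y)$ over a volume of about $\rho(x,y)$.
It turns one short path into a family of paths with low congestion (Appendix \ref{app:dist}).
This is a form of the classical duality between resistance and extremal length \cite{Duffin}; the new point is that one explicit length is nearly extremal for every analytic model.
Finally, a nearly shortest path can be assembled from boundedly many subanalytic pieces, which forces the exponents to be rational (Appendix \ref{app:rat}).
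The remaining statements are proved in Appendix \ref{app:rest}.

\section{Examples}
\subsection{A Degenerate Valley}
\begin{proposition}\label{prop:ex}
Suppose that a neighborhood of $E^{-1}(0)$ in $\Theta$ has bi-Lipschitz coordinates $(u,v,w)\in[-1,1]^b\times[-1,1]^a\times[-1,1]^{d-a-b}$ in which $E\asymp|u|^2+|v|^{2k}$, with integers $b,k\ge1$.
Then
\[
\nu_{1/2}=\kappa_{1/2}=\frac{k-1}{2k}\min\Bigl\{\frac ak,\,2\Bigr\},\qquad
\nu_*=\kappa_*=\frac{k-1}{2k}\min\Bigl\{\frac ak,\,2,\,b\Bigr\}.
\]
\end{proposition}

The proof is given in Appendix \ref{app:ex}.
The entries $a/k$, $2$, and $b$ correspond to three ways of moving along the valley: heating, diffusing with small steps, and making long jumps that are rarely accepted.

Consider $E=u^2+|v|^4$ with $(u,v)\in[-1,1]\times[-1,1]^4$ and a uniform prior.
The acceptance rate for $\pi_n$ tends to $1$ if $\sigma\sqrt n\to0$, and to $0$ if $\sigma\sqrt n\to\infty$.
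Any fixed target acceptance rate therefore leads to rule $1/2$, with cost $N^{1/2}$.
Rule $*$ has cost $N^{1/4}$.

\subsection{Spectral Deconvolution}
Let $\phi$ be a Gaussian peak of known width.
We fit $K\ge2$ peaks to the spectrum $\phi$ on a bounded interval $I$:
\[
E=\int_I\Bigl(\sum_{i=1}^Ka_i\phi(t-\mu_i)-\phi(t)\Bigr)^2dt .
\]
Here $\mu_i\in[-1,1]$ and $a_i\in[a_-,a_+]$, where $0<Ka_-<1<Ka_+$.

Distinct shifts of $\phi$ are linearly independent and the amplitudes are positive.
Hence $E=0$ exactly when $\mu=0$ and $\sum a_i=1$.
Put $u_1=\sum a_i-1$, $u_2=\sum a_i\mu_i$, and $v=(\mu_2,\dots,\mu_K)$.
The residual equals
\[
u_1\phi-u_2\phi'+\tfrac12\Bigl(\sum a_i\mu_i^2\Bigr)\phi''+O(|\mu|^3).
\]
Since $\phi,\phi',\phi''$ are linearly independent, $E\asymp|u|^2+|v|^4$ near the zero set.
For small $u_1$, the slices of the amplitude box are convex bodies that radial rescaling identifies with a cube, in a jointly bi-Lipschitz way.
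This supplies the coordinate $w$.
After rescaling $u$ and $v$, Proposition \ref{prop:ex} applies with $a=K-1$ and $b=k=2$.
It gives
\[
\nu_*=\kappa_*=\nu_{1/2}=\kappa_{1/2}=\min\Bigl\{\frac{K-1}8,\ \frac12\Bigr\}.
\]
Each of the first four redundant peaks multiplies the cost by $N^{1/8}$, and further peaks leave the exponent unchanged.

\section{Discussion}
The exponents $\nu$ and $\kappa$ describe the cost of computing the free energy in the way that $\lambda$ describes its value.
They are not functions of $\lambda$.
The five-dimensional model of Section 4.1 and a regular three-dimensional model both have $\lambda=3/2$, but their optimal exponents are $1/4$ and $0$.

The results also explain what tuning can achieve.
Within the methods of Theorem \ref{thm:opt}, adjusting the ladder, the step sizes, and the numbers of updates gains at most a logarithmic factor over rule $*$.
On the other hand, tuning to an acceptance rate can lose a power of $N$, because it discards rare long jumps.

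The scope is limited in three ways.
First, the constants and the powers of $\log N$ depend on the model, so we make no claim about growing dimension or moderate $N$.
Second, all parameters are updated together, whereas \cite{SEMC} updates them one at a time.
Our deformation does not preserve coordinate directions, so the proof does not cover that kernel.
Third, SEMC passes through the ladder once, whereas our chain keeps every level active.
We do not claim the same exponents for the one-pass algorithm.

\section{Conclusion and Future Work}
We proved that the cost of population exchange Monte Carlo follows a rational power law in every real-analytic model, and we expressed the exponent through a distance on the parameter space.
A version without tuning parameters attains the smallest variance exponent available to REMC, NRPT, and SMCS with the same updates.
It remains to determine the logarithmic factors, to treat coordinatewise and Hamiltonian updates, and to compute the exponents for spectral models with unknown widths.

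\appendix
\section{Reduction to a Single Dirichlet Form}\label{app:red}
Let $\cE_l$ be the Dirichlet form of the update at level $l$, and put $\cD_N=\sum_{l=1}^L\cE_l$.
For $q=1,2$, define
\[
R_q(N)=\sup_f\frac{\|f-p(f)\|_{L^q(\pi_N)}^2}{\cD_N(f)}.
\]

\begin{lemma}\label{lem:form}
\textup{(i)} $\cD_N(f)\approx\iint c(x,y)(f(x)-f(y))^2\,dx\,dy$.

\textup{(ii)} Under rule $*$, $\cE_{n,\sigma}\lesssim\cD_N$ uniformly in $0\le n\le N$ and $\sigma>0$.

\textup{(iii)} $1\lesssim R_1(N)\approx\sup_f(\pi_N(f)-p(f))^2/\cD_N(f)$.
\end{lemma}

\begin{proof}
Write $E^+=\max\{E(x),E(y)\}$.
By \eqref{eq:Z}, $\min\{\pi_n(x),\pi_n(y)\}\approx(1+n)^\lambda e^{-nE^+}$.

(i) Under rule $s$, put $M=N^{-1}+E^++|x-y|^{1/s}$.
Level $l\ge2$ contributes a conductance comparable to $n_l^{\lambda+sd}\exp(-n_lE^+-|x-y|^2/2\sigma_l^2)$.
This is at most $CM^{-\lambda-sd}$, and it has that order when $n_l\le1/M<2n_l$.
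If no such level exists, then $M\asymp1$ and level 1 gives the lower bound.
Under rule $*$, the sums over levels and step sizes factorize.
The same reasoning gives $\sum_{l\ge2}n_l^\lambda e^{-n_lE^+}\approx(N^{-1}+E^+)^{-\lambda}$ and $\sum_{l\ge2}\varphi_{1/n_l}(z)\approx(N^{-1}+|z|)^{-d}$.

(ii) We have $(1+n)^\lambda e^{-nE^+}\le C(N^{-1}+E^+)^{-\lambda}$ and $\varphi_\sigma(z)\le C|z|^{-d}$.
This handles pairs with $|x-y|\ge1/N$.
For closer pairs, use $(f(x)-f(y))^2\le2(f(x)-f(z))^2+2(f(z)-f(y))^2$ and average over $z\in\Theta$ within $1/N$ of $x$.
The function $N^{-1}+E$ has comparable values at the three points and $\int\varphi_\sigma=1$, so (i) applies.

(iii) Call the supremum $R_0$; clearly $R_0\le R_1$.
The indicator of $\{E\le N^{-1/2}\}$ shows that $R_0\gtrsim1$.
Testing with $|f-p(f)|$ and using $\Var_p\le\cD_N$ gives $\sqrt{R_1}\le\sqrt{R_0}+1$.
\end{proof}

The next proof moves a tagged replica along the ladder, an idea that goes back to \cite{MZ,WSH}.
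Here the populations keep the resulting change of measure bounded.

\begin{proposition}\label{prop:transfer}
If $R_1(N)\approx N^\nu$ and $R_2(N)\approx N^\kappa$, then $V_N\approx N^\nu$ and $\tau_N\approx N^\kappa$.
\end{proposition}

\begin{proof}
Let $\cQ$ be the Dirichlet form of the chain.
By the delta method, $V_N$ is the asymptotic variance of $G=T^{-1}\sum_{l<L}\sum_ig_l(x_l^i)$.
The spectrum is nonnegative, so $V_N$ lies between $S$ and $2S$, where $S=\sup_\Psi\Cov(G,\Psi)^2/\cQ(\Psi)$.

\emph{Lower bounds.}
The function $\Psi=\sum_{l,i}f(x_l^i)$ is unchanged by swaps, so $\cQ(\Psi)\le\cD_N(f)$.
Also $\Cov(G,\Psi)=\pi_N(f)-p(f)$, and hence $V_N\gtrsim R_1$.
Since $g_l\le C$, we have $(p_{l+1}(f)-p_l(f))^2\le C\Var_{p_l}(f)$.
Thus $\pi_N((f-p(f))^2)\lesssim\Var(\Psi)$, and $\tau_N\gtrsim R_2$.

\emph{Upper bounds.}
Let $\Pi(\Psi)=0$, and fix a replica $(l,i)$ with $l\ge2$ and state $x$.
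Let $U$ denote all replicas at levels less than $l$, and let $\zeta$ denote the remaining replicas other than $(l,i)$.
Both have their laws under $\Pi$.
Put $\bar\Psi(x)=\Ex_U\Psi(x,\zeta,U)$.

For $j<l$, let $S_j=T^{-1}\sum_ag_j(x_j^a)$.
Let $\Omega$ be the event that $S_j\ge1-1/(2L)$ for all $j<l$.
By Hoeffding's inequality, $\Pr(\Omega^c)\le Le^{-c_0L^2}$.
Given $U$, choose slots $a_j$ independently with probabilities $g_j(x_j^a)/(TS_j)$, and put $a_l=i$.
Let $X_j(x)$ be the configuration obtained by swapping $x$ successively into the slots $(l-1,a_{l-1}),\dots,(j,a_j)$.
For $j\le l$, define
\[
f_j(x)=\Ex\bigl[1_\Omega\Psi(X_j(x))\mid\zeta\bigr].
\]
By Cauchy--Schwarz, $\Ex_\zeta\,p_l((f_l-\bar\Psi)^2)\le\Pr(\Omega^c)\Var(\Psi)$.

If $x\sim p_j$, the law of $X_j(x)$ restricted to $\Omega$ is at most $2\Pi$.
Indeed, on $\Omega$ each of the $T^{l-j}$ choices of $a_j,\dots,a_{l-1}$ has probability at most $2\prod_{k=j}^{l-1}g_k(x_k^{a_k})/T$.
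The factor $g_k$ changes the law of $x_k^{a_k}$ to $p_{k+1}$, which is the law belonging to its new slot.

Jensen's inequality therefore gives $\Ex_\zeta\cE_j(f_j)\lesssim\cQ(\Psi)$.
Next, $X_j(x)$ arises from $X_{j+1}(x)$ by one swap.
Since $g_j\le C$, this swap has acceptance probability at least $g_j(x_j^{a_j})/C$.
On $\Omega$, the slot $a_j$ is chosen with probability at most $2g_j(x_j^{a_j})$.
Hence also $\Ex_\zeta\,p_{j+1}((f_{j+1}-f_j)^2)\lesssim\cQ(\Psi)$.

Let $j(x)$ maximize $p_j(x)$ over $j\le l$, and put $f(x)=f_{j(x)}(x)$.
The function $n\mapsto\log\pi_n(x)$ is concave, so $p_k(x)\ge p_j(x)$ for all $k$ between $j$ and $j(x)$.
Consequently,
\[
p_j((f-f_j)^2)\le L\sum_{k<l}p_{k+1}((f_{k+1}-f_k)^2).
\]
The first $l$ levels form the ladder for sample size $n_l$, so $\Ex_\zeta\cD_{n_l}(f)\lesssim\Ex_\zeta\sum_{j\le l}\cE_j(f)\lesssim\cQ(\Psi)$.
Combining these estimates, we obtain
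\begin{equation}\label{eq:tag}
\Ex_\zeta\inf_{z\in\R}\|\bar\Psi-z\|_{L^q(p_l)}^2\lesssim(1+R_q(n_l))\cQ(\Psi)+e^{-c_0L^2}\Var(\Psi).
\end{equation}
For $l=1$, the left side is $\lesssim\cQ(\Psi)$, because the update is a fresh draw.
Since $\nu,\kappa\ge0$, we have $R_1(n_l)\lesssim N^\nu$ and $R_2(n_l)\lesssim N^\kappa$.

Decompose the variance by averaging out the levels in increasing order, and apply the Efron--Stein inequality within each level.
This gives $\Var(\Psi)\le\sum_{l,i}\Ex_\zeta\Var_{p_l}(\bar\Psi)$.
Apply \eqref{eq:tag} with $q=2$ and absorb the last term to get $\tau_N\lesssim N^\kappa$.
Finally, $|\Cov(g_l(x_l^i),\Psi)|\le C\,\Ex_\zeta\inf_z\|\bar\Psi-z\|_{L^1(p_l)}$.
Apply \eqref{eq:tag} with $q=1$ and $\Var(\Psi)\le\tau_N\cQ(\Psi)$.
It follows that each $g_l(x_l^i)$, and hence $G$, has asymptotic variance $\lesssim N^\nu$.
\end{proof}

\section{Proof of the Distance Formula}\label{app:dist}
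\subsection{Vector Fields That Preserve the Error}
We use the following form of the existence theorem for Lipschitz stratifications \cite{Mos,Par88,Par94}.
Let $X$ be a compact subanalytic set of dimension $d$.
Let finitely many compact subanalytic subsets of $X$ be given, one of which is a point.
Then there are closed subanalytic sets $X=X^d\supset\dots\supset X^0\ne\emptyset$ and a constant $C$ with these properties.
\begin{itemize}
\item Each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional manifold. Its components are called strata. Each given subset is a union of strata.
\item Let $j\ge1$ and $z\in X^j$. Any $1$-Lipschitz vector field on $X^{j-1}\cup\{z\}$ that is tangent to the strata and vanishes on $X^0$ extends to a $C$-Lipschitz field on $X$ tangent to the strata.
\end{itemize}
The second property is the extension property of \cite[Proposition 1.5]{Par88}, applied successively to $X^j,\dots,X^d$.

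Take $X\subset\R^{d+1}$ to be the union of the graph of $E$ over $\Theta$ and $\Theta\times\{0\}$.
As subsets, take these two sets, the parts of $X$ over the faces of $\Theta$, and a point.
Let $Y_j$ be the projection of $X^j$ to $\Theta$, and put $\Delta_j(x)=\dist(x,Y_{j-1})$.

Call a vector field $W$ on $\Theta$ \emph{admissible with norm at most $A$} if it is $A$-Lipschitz, is tangent to every face, and satisfies $|W\cdot\nabla E|\le AE$.
Its time-one flow is a homeomorphism of $\Theta$ that changes distances and $E$ by factors between $e^{-A}$ and $e^A$.

\begin{lemma}\label{lem:frame}
For every $x\in\Theta$, there are an orthonormal basis $e_1,\dots,e_d$ and admissible fields $W_1,\dots,W_d$ of norm at most $C$ such that $W_j(x)=\Delta_j(x)e_j$.
\end{lemma}

\begin{proof}
Take a Lipschitz field on $X$ tangent to the strata, restrict it to the graph, and project it to a field $W$ on $\Theta$.
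The last component of the original field equals $W(y)\cdot\nabla E(y)$ at $(y,E(y))$ and vanishes at $(y,0)$.
Hence $W$ is admissible, with norm at most a constant times the Lipschitz constant.

Put $\hat x=(x,E(x))$ and $t_k=\dist(\hat x,X^{k-1})$, so that $t_{d+1}=0$.
Fix $j$ with $\Delta_j(x)>0$ and a small constant $\epsilon$.
Let $k\ge j$ be the first index with $t_{k+1}\le\epsilon t_k$.
Then $t_k\ge\epsilon^dt_j\ge\epsilon^d\Delta_j(x)$.
A point $z\in X^k$ nearest to $\hat x$ is at distance at least $t_k/2$ from $X^{k-1}$.

For each vector $e$ of an orthonormal basis of the tangent space to the stratum at $z$, extend the field that equals $t_ke$ at $z$ and $0$ on $X^{k-1}$.
Its value at $\hat x$ is $t_k(e+O(\epsilon))$, with a constant independent of $\epsilon$.
For small $\epsilon$, these $k$ values are uniformly linearly independent after division by $t_k$.
They are tangent to the graph, so the same holds for their projections.
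Thus there is a subspace $H_j\subset\R^d$ of dimension at least $j$ in which every vector of length $\Delta_j(x)$ is the value at $x$ of an admissible field of norm at most $C$.
If $\Delta_j(x)=0$, take $H_j=\R^d$.
Choose successively a unit vector $e_j\in H_j$ orthogonal to $e_1,\dots,e_{j-1}$.
\end{proof}

\begin{lemma}\label{lem:vol}
We have $\int\prod_j\delta_j(y)^{-1}dy\lesssim1$ and $\sup_x\int\prod_j\min\{\delta_j(y),h(x,y)\}^{-1}dy\lesssim1$.
In particular, $\iint1/\rho\lesssim1$.
\end{lemma}

\begin{proof}
For $r\le r'$, the part of $Y_j$ in a ball of radius $r'$ can be covered by $C(r'/r)^j$ balls of radius $r$ \cite[Chapter 5]{YC}.
Let $r_1\ge\dots\ge r_d$.
Consider the points $y$ in a ball of radius $r_0$ that satisfy $\Delta_j(y)\le r_j$ for all $j$, and put $t_j=\min\{r_j,r_0\}$.

This set is covered by $C$ balls of radius $t_1$, since $Y_0$ is finite.
Its part in a ball of radius $t_j$ is covered by $C(t_j/t_{j+1})^j$ balls of radius $t_{j+1}$.
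This is trivial if $t_{j+1}=r_0$, and otherwise follows from the bound for $Y_j$.
Its volume is therefore at most
\[
Ct_d^d\prod_{j<d}(t_j/t_{j+1})^j=C\prod_jt_j.
\]
Now split each integral according to the dyadic sizes of $\delta_1,\dots,\delta_d$ and, for the second integral, $h$.
There are $O((\log N)^{d+1})$ parts, and each contributes $O(1)$.
\end{proof}

\subsection{A Random Deformation}
\begin{lemma}\label{lem:deform}
For large $N$, there is a random homeomorphism $\Phi$ of $\Theta$ with the following properties.

\textup{(i)} It changes distances and $E$ by factors between $1/2$ and $2$.

\textup{(ii)} Given $\Phi$, let the points $\xi_x$ be independent and uniform on $\Theta\cap(\Phi(x)+[-\eta,\eta]^d)$.
For all $x\ne y$, the pair $(\xi_x,\xi_y)$ has density $\lesssim1/\rho(x,y)$.
\end{lemma}

\begin{proof}
\emph{Construction.}
Let the scale $r$ run over $\eta,2\eta,4\eta,\dots$, up to the diameter of $\Theta$.
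For each $r$, take a maximal $\alpha r$-separated subset of $\Theta$.
For each of its points $z$ and each $j$ with $\Delta_j(z)\ge r$, rescale the field of Lemma \ref{lem:frame} to have value $re_j$ at $z$, and multiply it by $(1-|\cdot-z|/r)_+$.
The resulting fields have norm at most $C_1$ and length at most $C_1r$, where $C_1\ge1$ does not depend on $\alpha$.
Fix $\alpha=1/(2C_1\sqrt d)$.

Give the fields independent coefficients, uniform on $[-\epsilon,\epsilon]$ with $\epsilon=(\log N)^{-2}$.
The supports at one scale have bounded overlap.
Hence the weighted sum at scale $r$ has norm $O(\epsilon)$ and length $O(\epsilon r)$.
Let $\Phi$ be the composition of the time-one flows of these sums, \emph{applying the smaller scales first}.
There are $O(\log N)$ scales, so (i) holds.

\emph{Dependence on one coefficient.}
Change the coefficient of a field $W$ of scale $r$ by $t$, within its range.
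We claim that $\Phi(x)$ changes by
\begin{equation}\label{eq:sens}
t\,\bigl(W(x)+O(r/\log N)\bigr).
\end{equation}
Up to the end of the flow at scale $r$, both trajectories stay within $O(\epsilon r)$ of $x$.
During that flow, their difference $u$ satisfies $\dot u=tW(x)+O(|t|\epsilon r)+O(\epsilon|u|)$.
Thus it ends at $t(W(x)+O(\epsilon r))$.
Each later flow differs from the identity by an $O(\epsilon)$-Lipschitz map.
This proves \eqref{eq:sens}.

\emph{Choice of $2d$ coefficients.}
At the cost of a factor $4^d$ in the density, replace $\xi_x$ and $\xi_y$ by $\Phi(x)$ and $\Phi(y)$ plus independent uniform noises on $[-\eta,\eta]^d$.
Regard each noise coordinate as a further coefficient of scale $\eta$, uniform on $[-1,1]$, that moves one of the two points along an axis.

Let $r\le\Delta_j(x)/2$ be a scale, and let $H$ be a subspace of dimension less than $j$.
There is a center $z$ within $\alpha r$ of $x$, and it satisfies $\Delta_i(z)\ge r$ for all $i\le j$.
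For the corresponding $j$ fields, the vectors $W(x)/r$ are within $1/(2\sqrt d)$ of an orthonormal family.
One of them is therefore at distance at least $1/(2\sqrt d)$ from $H$.
If $\Delta_j(x)<2\eta$, a noise coordinate serves the same purpose.
Taking $j=1,\dots,d$ in turn, we find $d$ coefficients of scales $\asymp\delta_j(x)$ whose normalized directions at $x$ are uniformly linearly independent.

Repeat this at $y$, with $\min\{\Delta_j(y),|x-y|\}$ in place of $\Delta_j(x)$.
This gives $d$ coefficients of scales $\asymp\min\{\delta_j(y),h\}$.
Their fields vanish at $x$, because $(1+\alpha)r<|x-y|$.

Condition on all other coefficients, and multiply each of the $2d$ chosen ones by its scale.
By \eqref{eq:sens}, the map from these variables to $(\xi_x,\xi_y)$ is a linear map plus an $O(1/\log N)$-Lipschitz map.
The linear map is block triangular, with bounded entries and bounded inverse.
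So the whole map is bi-Lipschitz with uniform constants.
The density is therefore at most $C\epsilon^{-2d}$ divided by the product of the scales, and \eqref{eq:rho} gives (ii).
\end{proof}

\begin{proposition}\label{prop:dist}
Let $D=D_N(\cdot,o)$. For $q=1,2$,
\[
1+\|D\|_{L^q(\pi_N)}^2\lesssim R_q(N)\lesssim1+\|D\|_{L^q(\pi_{N/2})}^2 .
\]
\end{proposition}

\begin{proof}
We have $c\ge c_0$, $\delta_j(o)\asymp1$, and $D(x)\le\ell(o,x)$.
Thus Lemma \ref{lem:vol} gives $p(D^2)\lesssim1$.
Also $c(x,y)(D(x)-D(y))^2\le1/\rho(x,y)$, so $\cD_N(D)\lesssim1$.
Testing $R_q$ with $D$ and using $R_q\gtrsim1$ proves the lower bound.

For the upper bound, Lemma \ref{lem:deform}(i) and the choice of $\eta$ give $c(\xi_x,\xi_y)\asymp c(x,y)$.
By Lemma \ref{lem:deform}(ii),
\[
\Ex(f(\xi_x)-f(\xi_y))^2\le\frac{C}{c(x,y)}\Ex\bigl[c(\xi_x,\xi_y)(f(\xi_x)-f(\xi_y))^2\bigr]\lesssim\ell(x,y)^2\,\cD_N(f).
\]
The triangle inequality in $L^2$ along a sequence of jumps yields
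\begin{equation}\label{eq:path}
\Ex(f(\xi_x)-f(\xi_o))^2\lesssim D(x)^2\,\cD_N(f).
\end{equation}

Condition on $\Phi$ and $\xi_o$.
For each $y\in\Theta$, the points $x$ with $y\in\Phi(x)+[-\eta,\eta]^d$ fill a volume of at least $c_0\eta^d$, and they satisfy $E(x)\le2E(y)+C\eta$.
Hence $\xi_x$ has density at least $c_0\pi_N$ when $x\sim\pi_{N/2}$, and at least $c_0p$ when $x\sim p$.
With $z=f(\xi_o)$, it follows that
\[
\|f-p(f)\|_{L^q(\pi_N)}^q\le C(\pi_N+p)(|f-z|^q)\le C\int\Ex\bigl[|f(\xi_x)-z|^q\mid\Phi,\xi_o\bigr](\pi_{N/2}+p)(dx).
\]
Take expectations, and use \eqref{eq:path} and $p(D^2)\lesssim1$.
\end{proof}

\section{Rationality of the Exponents}\label{app:rat}
In this section, \emph{definable} means globally subanalytic.
We use the following facts \cite{vdD,vdDM}.
Definable sets are closed under first-order definitions.
In a definable family of sets, the number of connected components is bounded, and lying in the same component is a definable relation.
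Points in the same component are joined by paths from a single definable family.
In a definable family of continuous functions of one variable, the number of intervals of monotonicity is bounded.

We also use the theorem that finite volumes in a definable family are polynomials in definable functions and their logarithms \cite{CLR}.
By Puiseux expansion, a positive such volume depending on one parameter $N\to\infty$ is asymptotic to $AN^\theta(\log N)^j$, with $\theta$ rational.

Since $\lambda$ and $s$ are rational, $\ell$ is definable in $(x,y,N)$.
The difficulty is that $D_N$ allows arbitrarily many jumps.

\begin{lemma}\label{lem:def}
There is a function $\bar D_N(x,y)$, definable in $(x,y,N)$, such that $\bar D_N\le D_N\lesssim\bar D_N$.
\end{lemma}

\begin{proof}
Fix $\Lambda>0$.
Define the \emph{reach} of a jump $z=(x,y)$ by $r(z)=\Lambda h(z)/\ell(z)$.
For $a\in\Theta$, let
\[
\Gamma(a)=\{z=(x,y)\in\Theta^2:\ \ell(z)\le\Lambda,\ |x-a|\le r(z)\}.
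\]
These sets form a definable family in $(a,\Lambda,N)$, so each has at most $B$ components, for a constant $B$.
Say that $x$ and $x'$ are \emph{linked} if $\ell(x,x')\le\Lambda$, or if they are the starting points of two jumps in one component of some $\Gamma(a)$.
Let $\bar D_N(x,y)$ be the infimum of those $\Lambda$ for which at most $4^B$ links join $x$ to $y$.
This function is definable.

\emph{Step 1: linked points are at distance $\lesssim\Lambda$.}
Join the two jumps by a path $z=(x,y)$ in $\Gamma(a)$ from a definable family.
Consider the functions
\[
E(x)+\eta,\quad E(y)+\eta,\quad\delta_j(x),\quad\delta_j(y),\quad h(z),\quad\eta+|z-(a,a)|.
\]
They take values in $[\eta,C]$.
We can therefore cut the path into $O(\log N)$ arcs on which the coordinates of $z$ are monotone and each of these functions varies by a factor of at most $2$.
On one arc, $\ell$, $h$, and $r$ are comparable to their minima $\ell_0$, $h_0$, and $r_0$.

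On $\Gamma(a)$ we have $r\ge\max\{h,|x-a|\}$.
The arc thus lies within $Cr_0$ of $(a,a)$, and by monotonicity its Euclidean length is at most $Cr_0$.
Cut it into at most $Cr_0/h_0$ pieces of length at most $h_0/2$.
If $(x,y)$ and $(x',y')$ are the ends of a piece, then $h(x',y)\asymp h_0$, so $\ell(x',y)\asymp\ell_0$.
Hence $D_N(x,x')\le\ell(x,y)+\ell(y,x')\le C\ell_0$.
The arc contributes at most $C\ell_0r_0/h_0\le C\Lambda$.
Summing over the arcs proves the claim, and hence $D_N\lesssim\bar D_N$.

\emph{Step 2: a path of length at most $\Lambda$ needs at most $4^B$ links.}
Let the path have jumps $z_1,\dots,z_n$, with starting points $x_i$ and reaches $r_i$.
For $i<j$,
\begin{equation}\label{eq:reach}
|x_i-x_j|\le\sum_{k=i}^{j-1}h(z_k)=\sum_{k=i}^{j-1}r_k\frac{\ell(z_k)}\Lambda\le\max_{i\le k\le j}r_k .
\end{equation}
Call an increasing sequence of indices from $1$ to $n$ \emph{good} if any two consecutive terms $i<j$ satisfy one of the following:
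\begin{itemize}
\item $j=i+1$;
\item $z_i$ and $z_j$ lie in one component of some $\Gamma(a)$, and $r_k\le\max\{r_i,r_j\}$ for $i<k<j$.
\end{itemize}
Take a shortest good sequence.
Arrange its terms in a binary tree by taking a term of largest reach as the root and treating the terms on each side recursively.
If $j$ is an ancestor of $i$, then $r_j\ge r_k$ for every index $k$ between $i$ and $j$, including omitted indices.
By \eqref{eq:reach}, all jumps on the branch from the root to $i$ lie in $\Gamma(x_i)$.

Suppose that a branch has more than $2B$ nodes.
Then three of them lie in one component.
Delete all terms strictly between the smallest and the largest of the three.
One of these two is an ancestor of the other, so the sequence remains good.
It has also become shorter, a contradiction.
The sequence therefore has fewer than $4^B$ terms.
Consecutive terms have linked starting points, and $z_n$ provides the last link.
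Hence $\bar D_N\le D_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $I_q(N)=\int_{E\le1/N}D_N(x,o)^q\,dx$.
By Lemma \ref{lem:def} and the volume theorem, $I_q(N)\approx N^{\theta_q}$ for a rational $\theta_q$.
By \eqref{eq:Z}, the integral of $D_N(\cdot,o)^q$ against either $\pi_N$ or $\pi_{N/2}$ is $\gtrsim N^{\lambda+\theta_q}$.

For the reverse bound, let $N'=N/(\log N)^2$.
Replacing $N$ by $N'$ changes $\ell$, and hence $D_N$, by a polylogarithmic factor.
The region $E\le1/N'$ thus contributes $\lesssim N^\lambda I_q(N')\approx N^{\lambda+\theta_q}$.
Since $D_N\le N^C$, the rest contributes at most $N^Ce^{-(\log N)^2/2}$.

The two bounds of Proposition \ref{prop:dist} therefore agree, and $R_q(N)\approx N^{\max\{0,\,2(\lambda+\theta_q)/q\}}$.
Since $R_1\le R_2$, Proposition \ref{prop:transfer} gives the theorem and \eqref{eq:formula}.
\end{proof}

\section{Proofs of the Remaining Statements}\label{app:rest}
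\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $\cD_N$ refer to rule $*$.
By Lemma \ref{lem:form}(ii), every update has Dirichlet form $\lesssim\cD_N$.
This gives the comparison with rule $s$.
By Lemma \ref{lem:form}(iii), it remains to show that
\begin{equation}\label{eq:lb}
(\pi_N(f)-p(f))^2\lesssim V_N'\,\cD_N(f).
\end{equation}
Below, $p_l$ and $g_l$ refer to the ladder of the competing method.

\emph{REMC and NRPT.}
We use a score function of the kind that appears in information bounds for reversible chains \cite{GW}.
Let $X_0,X_1,\dots$ be the stationary states after successive sweeps, each containing $J$ updates.
Put $\Psi=\sum_lf(x_l)$ and $G=\sum_{l<L}(g_l(x_l)-1)$, and let $\bar G_t$ be the mean of $G(X_1),\dots,G(X_t)$.
Then $V_N'=\lim_tJt\,\Ex\bar G_t^2$, which we may assume to be finite.

To an update from $x$ to $y$ with kernel $P$, assign the score $\chi(x,y)=u(y)-Pu(x)$, where $u=(I+P)^{-1}f$.
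Since $P\ge0$,
\[
\Ex\chi^2=\langle f,(I-P)(I+P)^{-1}f\rangle\lesssim\cD_N(f),\qquad\chi(x,y)=\chi(y,x)+f(y)-f(x).
\]
The sum $M_t$ of the scores in the first $t$ sweeps is a martingale, so $\Ex M_t^2\lesssim Jt\,\cD_N(f)$.
By reversibility of $P$, the term $\chi(y,x)$ has mean zero given all states after the update.
The differences $f(y)-f(x)$ telescope, because swaps preserve $\Psi$.
Hence, for $j\le t$,
\[
\Ex[M_tG(X_j)]=\Ex[M_jG(X_j)]=\Ex[(\Psi(X_j)-\Psi(X_0))G(X_j)].
\]
Average over $j$.
Since $\bar G_t\to0$ in $L^2$, we get $\Ex[M_t\bar G_t]\to\Cov(\Psi,G)=\pi_N(f)-p(f)$.
Cauchy--Schwarz gives \eqref{eq:lb}.

\emph{SMCS and waste-free SMC.}
Let $P_l$ be the update kernel at level $l\ge2$.
For SMCS with $m=m_l$ updates, put $A_l=P_l^m$ and $B_l=I$.
For waste-free SMC with chains of length $m=m_l$, put
\[
A_l=\frac1m\sum_{0\le i<m}P_l^i,\qquad B_l=\frac1{m^2}\sum_{0\le i,j<m}P_l^{|i-j|}.
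\]
At level 1, put $A_1f=p(f)$ and $B_1=I/m_1$, where $m_1$ is the number of prior draws per resampled particle.
Define $H_L=1$ and $H_l=g_lA_{l+1}H_{l+1}$.
The asymptotic variance per resampled particle is $\sum_lv_l$, where $v_l=\langle H_l-1,B_l(H_l-1)\rangle_{p_l}$.
This is the Feynman--Kac central limit theorem \cite[Chapter 9]{DM}, applied in the waste-free case to whole chains as in \cite{DC}.

Since $p_{l-1}(fH_{l-1})=p_l(fA_lH_l)$, telescoping gives
\[
\pi_N(f)-p(f)=\sum_l\langle f,(I-A_l)(H_l-1)\rangle_{p_l}.
\]
We claim that $(I-A_l)^2\le m_lB_l(I-P_l)$.
This is clear at level 1.
For SMCS, it follows from $(1-t^m)^2\le m(1-t)$ on $[0,1]$.
For waste-free SMC, $B_l\ge A_l\ge P_l^m$, so $mB_l(I-P_l)\ge I-P_l^m\ge I-A_l\ge(I-A_l)^2$.
By Cauchy--Schwarz, the square of the $l$-th term is $\lesssim v_lm_l\cD_N(f)$.
Level $l$ uses at least $m_l/2$ updates per resampled particle, unless it uses none, in which case its term vanishes.
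A second use of Cauchy--Schwarz gives \eqref{eq:lb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Use rule $1/2$, let $p(f)=0$, and put $M=E+1/N$.
Since $E\ge0$ near $\Theta$, we have $|\nabla E|^2\le CE$, so $\sqrt M$ is Lipschitz uniformly in $N$.
Let $\bar f(x)$ be the average of $f$ over $\Theta$ with weight $(\sqrt{M(x)}-|x-y|)_+$.
On the support of this weight, $c(x,y)\asymp M(x)^{-\lambda-d/2}$.
Cauchy--Schwarz then gives
\[
\int(f-\bar f)^2M^{-\lambda}+\int|\nabla\bar f|^2M^{1-\lambda}+\int\bar f^2\lesssim\cD_N(f).
\]
Since $\pi_N\le CM^{-\lambda}$, it suffices to bound $\int\bar f^2M^{-\lambda}$.

By resolution of singularities \cite{Watanabe}, $\Theta$ is covered by finitely many analytic maps $\psi:[0,1]^d\to\Theta$ that are injective on the open cube.
They satisfy $E(\psi(u))\asymp\prod u_j^{k_j}$ and $|\det D\psi(u)|\asymp\prod u_j^{b_j-1}$, with integers $k_j\ge0$ and $b_j\ge\max\{1,\lambda k_j\}$.
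In one chart, $M^{-\lambda}dx$ is comparable to
\[
d\mu=\omega(u)\prod_j\frac{du_j}{u_j},\qquad\omega(u)=\Bigl(N^{-1}+\prod u_j^{k_j}\Bigr)^{-\lambda}\prod u_j^{b_j}.
\]
For $g=\bar f\circ\psi$, we have $\mu(|\nabla g|^2)\lesssim N\cD_N(f)$.

As a function of $t=u_j$ alone, $\omega$ is nondecreasing, and for $t\le1/N$ it is comparable to a multiple of $t^{b_j}$.
Thus $\int_0^t\omega(t')\,dt'/t'\lesssim\omega(t)$.
Let $r\le1/2$.
For $t\le r\le t'\le2r$, we have $g(t)^2\le2g(t')^2+4r\int_t^{2r}(\partial_jg)^2$.
Integrating gives
\[
\int_0^rg^2\omega\,\frac{dt}t\lesssim\int_r^{2r}g^2\omega\,\frac{dt}t+r^2\int_0^{2r}(\partial_jg)^2\omega\,\frac{dt}t .
\]
Apply this in each coordinate.
On $[r,1]^d$, we have $M^{-\lambda}\le Cr^{-A}$ with $A=\lambda\sum k_j$.
Therefore $\mu(g^2)\lesssim(r^{-A}+r^2N)\cD_N(f)$.
The choice $r=N^{-1/(A+2)}$ gives the exponent $A/(A+2)<1$.

For the last assertion, Proposition \ref{prop:ex} with $b=2$ and $a=2k$ gives $\nu_*=1-1/k$.
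\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Begin with a prior draw $x$.
For $l=2,\dots,L$, run the chain on the first $l$ levels, starting all replicas independently and uniformly in $\Theta\cap(x+[-1/N,1/N]^d)$.
Then replace $x$ by the replica $x_l^1$.

The proof of Proposition \ref{prop:transfer} gives relaxation time $\lesssim N^\kappa$ at every stage.
If $n_lE(x)\le(\log N)^2$, the logarithm of the initial density relative to the stationary law is $\lesssim1$.
Then $N^\kappa(\log N)^C$ steps bring the total variation distance below $1/N$.
The condition on $x$ holds at the first stage.
By \eqref{eq:Z}, it fails at the next stage with probability $O(1/N)$.
The final state is thus within $O(L/N)$ of $\Pi$ in total variation.

In stationarity, the average of $g_l$ over $t$ further steps has mean $1$.
Its variance is $\lesssim N^\nu/t$, by the proof of Proposition \ref{prop:transfer} and nonnegativity of the spectrum.
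Take $t=N^\nu\varepsilon^{-2}(\log N)^C$.
By Chebyshev's inequality, all these averages are within $\varepsilon/(2L)$ of $1$ with probability at least $0.95$, and then $|\widehat F-F|\le\varepsilon$.
\end{proof}

\section{Proof for the Degenerate Valley}\label{app:ex}
We work in the coordinates of Proposition \ref{prop:ex}, with maximum norms.
Here $2\lambda=b+a/k$.
Let $\gamma=2$ under rule $1/2$ and $\gamma=\min\{2,b\}$ under rule $*$.
Put $t_0=N^{-1/2}$ and $r_0=t_0^{1/k}$.
We must show that $R_1\approx R_2\approx(r_0/t_0)^{\min\{a/k,\gamma\}}$.

\emph{Lower bound.}
Take $f=(1-|(u,v)|/r_0)_+$, extended by zero.
Then $\pi_N(f)-p(f)\ge c_0$.
Consider pairs $x,x'$ in the chart with $x$ in the support of $f$.

Under rule $1/2$, group the pairs by the dyadic size $t$ of $t_0+|u|+|x-x'|$.
Then $c\le Ct^{-2\lambda-d}$, and $x'$ ranges over a volume of at most $Ct^d$.
Under rule $*$, group them by the dyadic sizes $t$ of $t_0+|u|+|u'|$ and $h$ of $|x-x'|$.
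Then $c\le Ct^{-2\lambda}h^{-d}$, and $x'$ ranges over a volume of at most $Ch^d\min\{1,t/h\}^b$.
In both cases, $|f(x)-f(x')|\le\min\{1,|x-x'|/r_0\}$ gives
\[
\cD_N(f)\lesssim\max_{t\ge t_0}\ \min\{t,r_0\}^b\,r_0^a\,t^{-2\lambda}\min\{1,t/r_0\}^\gamma .
\]
Pairs with $x'$ outside the chart add only $O(r_0^{a+b})$, which is within this bound.
The maximum is attained at $t_0$ or at $r_0$, where the values are $(t_0/r_0)^\gamma$ and $(t_0/r_0)^{a/k}$.

\emph{Upper bound.}
Take dyadic numbers $t_0\le t\le r\le1$ with $r\le2t^{1/k}$, and let $A=\{|u|\le t,\ |v|\le r\}$.
Divide $A$ into cells by cutting $(v,w)$ into dyadic cubes of side $m\in\{t,r\}$.
We claim that the mean over the cells of the variance of $f$ on a cell is
\begin{equation}\label{eq:cell}
\lesssim(t^{1/k}/r)^a\,(m/t)^\gamma\,\cD_N(f).
\end{equation}
Under either rule, $c\ge c_0t^{-2\lambda-d}$ for pairs in $A$ at distance $O(t)$.
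Chaining adjacent cubes of side $t$ within a cell gives the factor $t^{2\lambda}|A|^{-1}(m/t)^2$.
Under rule $*$, we also have $c\ge c_0t^{-2\lambda}m^{-d}$ for all pairs in a cell, which gives $t^{2\lambda}|A|^{-1}(m/t)^b$.
Since $|A|\asymp t^br^a$, \eqref{eq:cell} follows.

Start from $t=t_1\ge t_0$ and $r=r_1\asymp t_1^{1/k}$, and double $t$ until it equals $1$.
Use either of two routes:
\[
m=r\asymp t^{1/k},\qquad\text{or}\qquad m=t,\quad r=\max\{r_1,t\}.
\]
The factor in \eqref{eq:cell} is at most $C(r_0/t_0)^\gamma$ on the first route, and at most $C(r_0/t_0)^{a/k}$ on the second.

On either route, each cell lies in a cell of the next stage with comparable volume.
The uniform law on the first region gives equal mass to all cells of any one stage.
At the last stage, the cell averages are within $C\Var_p(f)^{1/2}$ of $p(f)$.
Telescoping the cell averages therefore bounds the mean of $(f-p(f))^2$ on the first region by $(r_0/t_0)^{\min\{a/k,\gamma\}}\cD_N(f)$, up to logarithms.
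Finally, $\pi_N\le C(E+1/N)^{-\lambda}$ is at most a constant times the sum of $p$ and the uniform densities of the $O(\log N)$ first regions.
This bounds $R_2$ and completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{NSO} K. Nagata, S. Sugita, and M. Okada. Bayesian spectral deconvolution with the exchange Monte Carlo method. \emph{Neural Networks} 28, 2012.
\bibitem{SEMC} T. Nabika, K. Nagata, S. Katakami, M. Mizumaki, and M. Okada. Sequential exchange Monte Carlo: A sampling method for Bayesian data analysis without parameter tuning. arXiv:2502.17858.
\bibitem{Watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{NW} K. Nagata and S. Watanabe. Asymptotic behavior of exchange ratio in exchange Monte Carlo method. \emph{Neural Networks} 21, 2008.
\bibitem{NM} K. Nagata and Y. Mototake. Algebraic geometrical analysis of Metropolis algorithm when parameters are non-identifiable. arXiv:2406.00369.
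\bibitem{MZ} N. Madras and Z. Zheng. On the swapping algorithm. \emph{Random Structures Algorithms} 22, 2003.
\bibitem{WSH} D. Woodard, S. Schmidler, and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Probab.} 19, 2009.
\bibitem{HIS} R. Han, G. Iyer, and D. Slep\v cev. Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo. arXiv:2508.02763.
\bibitem{Son} S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
\bibitem{AIS} A. Agarwal, G. Iyer, A. Jameson, S. Son, and W. Wimmer. Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526.
\bibitem{WZ} Y. Wang and L. Zhu. An Eyring--Kramers formula for singular wells. arXiv:2611.14603.
\bibitem{Brewer} B. Brewer and D. Foreman-Mackey. DNest4: Diffusive nested sampling in C++ and Python. \emph{J. Stat. Softw.} 86, 2018.
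\bibitem{GLR} S. Grazzi, S. Livingstone, and L. Riou-Durand. On randomized step sizes in Metropolis--Hastings algorithms. arXiv:2601.19710.
\bibitem{BRTP} A. Beskos, G. Roberts, A. Thiery, and N. Pillai. Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{HN} K. Hukushima and K. Nemoto. Exchange Monte Carlo method and application to spin glass simulations. \emph{J. Phys. Soc. Jpn.} 65, 1996.
\bibitem{NRPT} S. Syed, A. Bouchard-C\^ot\'e, G. Deligiannidis, and A. Doucet. Non-reversible parallel tempering: A scalable highly parallel MCMC scheme. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{DDJ} P. Del Moral, A. Doucet, and A. Jasra. Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. B} 68, 2006.
\bibitem{DC} H.-D. Dau and N. Chopin. Waste-free sequential Monte Carlo. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{Duffin} R. J. Duffin. The extremal length of a network. \emph{J. Math. Anal. Appl.} 5, 1962.
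\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{Par88} A. Parusi\'nski. Lipschitz properties of semi-analytic sets. \emph{Ann. Inst. Fourier} 38, 1988.
\bibitem{Par94} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27, 1994.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 2000.
\bibitem{GW} P. Greenwood and W. Wefelmeyer. Reversible Markov chains and optimality of symmetrized empirical estimators. \emph{Bernoulli} 5, 1999.
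\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\end{thebibliography}

\end{document}
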